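# Mansour's conjecture for dense random DNFs, and a reduction from the worst case

Claude

*Autonomous unpublished manuscript*

## Abstract

Mansour conjectured that every size-$s$ DNF is Fourier-concentrated on $\mathrm{poly}(s)$ coefficients. Lecomte and Tan singled out the random DNF with $s$ terms of width $\log s$ on only $\log^2 s$ variables as perhaps the hardest open case, and suggested that it lies close to the general one.

We settle this case. With high probability, a DNF with $s$ independent terms, each on $w=O(\log s)$ uniformly random variables, is $\epsilon$-concentrated on $s^{O(\log(1/\epsilon))}$ coefficients. This holds for every number of variables and every bias of the signs, including monotone DNFs. For constant $\epsilon$, we also prove the conjecture with high probability when $s$ terms of width $\log s$ are drawn independently from arbitrary $(\log\log s)$-spread distributions.

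We then show that, for constant $\epsilon$, the full conjecture is equivalent to its restriction to $\log^2 s$ variables. It is even equivalent to an average-case statement on $O(\log^2 s)$ variables, in which each term is uniformly distributed and terms may be correlated only within groups of size $s^{0.01}$. The full conjecture remains open.

## 1 Introduction

How many monomials does it take to approximate a DNF formula? The best general answer is still the one given by Mansour in 1992 [Man95].

**Mansour's theorem.** *A DNF with $s$ terms is $\epsilon$-concentrated on $(s/\epsilon)^{O(\log\log(s/\epsilon)\log(1/\epsilon))}$ Fourier coefficients.*

**Mansour's conjecture.** *A DNF with $s\ge 2$ terms is $\epsilon$-concentrated on $s^{O_\epsilon(1)}$ Fourier coefficients.*

The original, strong form of the conjecture [Man94] asks for $s^{O(\log(1/\epsilon))}$ coefficients.

The conjecture is known for several classes of DNFs whose terms overlap little. One is the class of random DNFs on $n$ variables with $\mathrm{poly}(n)$ terms [KLW10]. Another is the class of DNFs in which each variable appears in few terms [KLW10, ST19, LT21].

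Lecomte and Tan [LT21, Section 6.2] proposed a challenge at the other extreme: draw $s$ random terms of width $\log s$ on only $\log^2 s$ variables. Here a constant fraction of all pairs of terms intersect, and a typical variable appears in $s/\log s$ terms. They report that this DNF had been studied both as a test case and as a possible counterexample.

Our first result proves the strong form of the conjecture for this DNF, and at every other density.

**Theorem 1.** *Let $1\le w\le n$, $s\geq 1$ and $\beta\in[0,1]$. Form a DNF $f$ on $n$ variables from $s$ independent terms. Each term uses a uniformly random set of $w$ variables, and each of its literals is independently positive with probability $\beta$. With probability $1-O(2^{-w/3})$, for every $\epsilon\in(0,1/2]$, $f$ is $\epsilon$-concentrated on $(s2^w)^{O(\log(1/\epsilon))}$ coefficients.*

The constants are absolute, and the bound is $s^{O(\log(1/\epsilon))}$ whenever $w=O(\log s)$. The challenge is the case $s=2^w$, $n=w^2$. With $\beta=1$ this is essentially Talagrand's random monotone DNF [Tal96].

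For constant error, the terms need not be uniformly distributed. Call a random term *$\kappa$-spread* if it contains any given set $B$ of variables with probability at most $\kappa^{-|B|}$. Nothing is assumed about its signs. This is the notion of pseudorandomness behind the improved sunflower lemma [ALWZ20], which Lecomte and Tan suggested as a model for attacking the conjecture.

**Theorem 2.** *Let $w\ge2$ and $b\ge0$. Let $f$ have $s\le 2^{w+b}$ independent $\kappa$-spread terms, each of width exactly $w$. For each $\epsilon\in(0,1/2]$, with probability $1-O(2^{-w}/\epsilon^2)$, $f$ is $\epsilon$-concentrated on*
$$2^{O_\epsilon\left(w+(b+w/\kappa)\log w\right)}$$
*coefficients. In particular, this is $s^{O_\epsilon(1)}$ if $w=\log s$ and $\kappa\ge\log\log s$.*

Lecomte and Tan expected that a solution to their challenge would come close to the general case. Our third result makes the distance precise.

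A *$\delta$-grouped model* is a distribution over DNFs on $w^2$ variables with $s$ terms, where $2^w\le s\le 4^w$, such that:

- each term, taken alone, is the conjunction of $w$ independent uniform literals;
- the terms are partitioned into mutually independent groups, each of size at most $s^\delta$.

**Theorem 3.** *Fix $\delta\in(0,1]$. The following are equivalent.*

1. *Mansour's conjecture, in the form $s^{O_\epsilon(1)}$.*
2. *For every $\epsilon$, every DNF with at most $2^w$ terms of width at most $w$ on $\lceil w^{1+\delta}\rceil$ variables is $\epsilon$-concentrated on $2^{O_\epsilon(w)}$ coefficients.*
3. *For every $\epsilon$, a DNF drawn from any $\delta$-grouped model is $\epsilon$-concentrated on $s^{O_\epsilon(1)}$ coefficients with probability at least $1-\epsilon$.*

So if the conjecture is false, it already fails with the size, width and number of variables of the challenge. By Theorem 1, independent uniformly placed terms will not give such a counterexample.

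We stress that we neither prove the conjecture nor improve Mansour's theorem for worst-case DNFs.

### 1.1 Other related work

The closest result to Theorem 1 is that of Klivans, Lee and Wan [KLW10]. They handle uniformly random terms when $s=\mathrm{poly}(n)$, using a polynomial in the number of satisfied terms. In the challenge, $s=2^{\sqrt n}$.

For DNFs in which each variable appears at most $k$ times, Lecomte and Tan obtained $s^{O_\epsilon(\log\log k)}$ coefficients. Wu and Peng, and Gajulapalli and Saraogi, have since proved the conjecture for $k\le s^{O(1/\log\log s)}$ (see [Ghe27, Section 1.4]). These results do not reach the challenge, where $k=s^{1-o(1)}$.

Kelman, Kindler, Lifshitz, Minzer and Safra [KKLMS20] bound Fourier concentration in terms of total influence. For influence $\Theta(\log s)$ their bound is again $s^{O_\epsilon(\log\log s)}$. Paraashar and Saurabh [PS26] bound the Fourier entropy of unambiguous DNFs. Gheorghiu [Ghe27] learns DNFs agnostically with queries, in polynomial time for constant error, by a method that bypasses the conjecture.

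### 1.2 Our techniques

**Expanding around the average formula.** The average of a random DNF over the choice of its terms is a function of the input. If the signs are unbiased, this function is constant and the analysis is short. In general it is not constant. For the monotone challenge it resembles a smoothed threshold function, whose spectrum is unrelated to the terms actually drawn.

We separate these two contributions by applying the Hoeffding decomposition with the *terms* as the independent variables. Each piece of the decomposition is built from a conjunction of a few terms and a restriction of an average formula. A conjunction has Fourier 1-norm 1 regardless of its width, so we pay only for the degree of the average formula.

**Averaged covers.** We bound that degree with an idea from [LT21]: a Fourier coefficient is controlled by the probability that its variables are covered by live terms. In our setting this probability is averaged over the formula *before* it is squared. This is what makes the bound effective even when sets have many covers.

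**Hashing.** For Theorem 3, we replace each variable by a random literal on $m$ new variables. Hypercontractivity shows that if the hashed DNF is concentrated, then the original Fourier sets must collide often. Distant sets rarely collide, so the original spectrum lies in a few small Hamming balls. Mansour's 1-norm bound then handles each ball.

Random identification of variables appears in Peres's proof of the noise stability of halfspaces (see [O'D14]). Fourier hashing is used in [GOSSW11], and hypercontractivity is applied to restricted Fourier coefficients in [KKLMS20].

## 2 Preliminaries

### 2.1 Boolean functions and Fourier analysis

Inputs are uniform in $\{-1,1\}^n$, and DNFs take values in $\{0,1\}$. We write $x^S=\prod_{i\in S}x_i$ and $\|\hat p\|_1=\sum_S|\hat p(S)|$. The part of $f$ of degree at most $d$ is $f^{\le d}$, and $f^{>d}=f-f^{\le d}$.

Let $\mathrm{tail}_M(f)$ be the sum of $\hat f(S)^2$ over all but the $M$ coefficients of largest magnitude. Thus $f$ is *$\epsilon$-concentrated on $M$ coefficients* when $\mathrm{tail}_M(f)\le\epsilon$. We also use
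$$\mathrm{err}_L(f)=\min\{\|f-p\|_2^2:\|\hat p\|_1\le L\}.$$

**Fact 4.** *If $\mathrm{err}_L(f)\le\epsilon$, then $f$ is $4\epsilon$-concentrated on $L^2/\epsilon$ coefficients.*

*Proof.* Keep the coefficients of $p$ of magnitude at least $\epsilon/L$. The others have total weight at most $\epsilon$. ∎

For $A\subseteq[n]$, let $D_Af(x)=\sum_{S\supseteq A}\hat f(S)x^{S\setminus A}$. This is the top Fourier coefficient of the restriction of $f$ that leaves $A$ free and fixes the other variables according to $x$. By Parseval's identity, for $d\ge\ell$,
$$\|f^{>d}\|_2^2\le\binom d\ell^{-1}\sum_{|A|=\ell}\|D_Af\|_2^2. \tag{1}$$

### 2.2 DNFs

We use the same symbol for a term, its indicator function and its set of variables. A satisfiable conjunction has Fourier 1-norm 1.

**Fact 5** ([Man95]; see [LT21, Sections 2.3 and 3]). *There is a constant $C\geq 1$ such that every DNF $f$ of width at most $w$ satisfies:*

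1. *$\|f^{>d}\|_2^2\le\epsilon$ whenever $\epsilon\le 1/2$ and $d\ge Cw\log(1/\epsilon)$;*
2. *$\sum_{|S|=d}|\hat f(S)|\le\binom{wd}{d}4^d$ for all $d$, and hence $\sum_{|S|\le d}|\hat f(S)|\le(12w)^d$.*

The second part also holds for width-$w$ CNFs, and therefore for averages of such CNFs. We have a second bound as well, since
$$\sum_{j\le d}\binom nj\le\sum_{j\le d}\frac{n^j}{j!}\cdot\frac{d^j}{j!}\le e^{2\sqrt{nd}}.$$
Together with Cauchy–Schwarz, this shows that every average $R$ of width-$w$ CNFs satisfies
$$\sum_{|S|\le d}|\hat R(S)|\le B_d:=\min\{(12w)^d,\ e^{\sqrt{nd}}\}. \tag{2}$$

### 2.3 Miscellaneous

Logarithms are in base 2. We use two standard inequalities.

- *Bonami's lemma* [O'D14]: a polynomial $p$ of degree at most $d$ satisfies $\mathbb E[p^4]\le9^d\,\mathbb E[p^2]^2$.
- *The Efron–Stein inequality* [BLM13]: if $Z$ is a function of independent random variables, and $Z_j$ is a function of all but the $j$th, then $\mathrm{Var}(Z)\le\sum_j\mathbb E(Z-Z_j)^2$.

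## 3 Averaged covers and random DNFs

In this section, $f=T_1\vee\dots\vee T_s$, where the $T_j$ are independent random terms of width at most $w$. Their distributions are otherwise arbitrary.

Fix a set $A$ and an input $x$. Call a term *live* if $x$ satisfies all its literals outside $A$. Define:

- $a_j$, the probability that $T_j$ is live and disjoint from $A$;
- $\gamma_I$, for $I\subseteq[s]$, the probability that the terms indexed by $I$ are all live and form an inclusion-minimal cover of $A$.

Let $\Lambda(A,x)=\sum_ja_j$ and $c(A,x)=\sum_I\gamma_I$. So $c(A,x)$ is the expected number of minimal covers of $A$ by live terms. The quantity that controls our approximation is
$$\Omega_\ell=\sum_{|A|=\ell}\mathbb E_x\Big[e^{-\Lambda(A,x)/2}\min\{1,c(A,x)\}^2\Big].$$

**Lemma 6.** *Let $k\ge1$ and $d\ge\ell\ge1$ be integers, and let $L=1+(2s+1)^kB_d$. Then*
$$\mathbb E\,\mathrm{err}_L(f)\le2^{-k}+2^ke^\ell\binom d\ell^{-1}\Omega_\ell.$$

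*Proof.* We approximate $g=1-f=\prod_j(1-T_j)$. Let $\mathbb E_j$ denote averaging over $T_j$, and put $\pi_j(x)=\mathbb E_jT_j(x)$. For $J\subseteq[s]$, define
$$T_J=\prod_{j\in J}T_j,\qquad G_J=\prod_{j\notin J}(1-\pi_j),\qquad \Delta_J=\prod_{j\in J}(\mathrm{Id}-\mathbb E_j).$$
Writing $1-T_j=(1-\pi_j)-(T_j-\pi_j)$ and expanding gives
$$g=\sum_J(-1)^{|J|}\Delta_J[T_JG_J].$$

**The approximator.** If $T_J$ is satisfiable, let $R_J$ be $G_J$ with the variables of $T_J$ fixed so as to satisfy $T_J$. Otherwise let $R_J=0$. In both cases $T_JG_J=T_JR_J$. Set
$$p=\sum_{|J|\le k}(-1)^{|J|}\Delta_J\big[T_JR_J^{\le d}\big].$$
Each $R_J$ is an average of width-$w$ CNFs, so by (2), $T_JR_J^{\le d}$ has Fourier 1-norm at most $B_d$. The operator $\Delta_J$ is a signed sum of $2^{|J|}$ averaging operators. Hence $\|\hat p\|_1\le(2s+1)^kB_d$, and $1-p$ has Fourier 1-norm at most $L$.

Suppose that $\phi_J$ depends only on the terms indexed by $J$. Then $\mathbb E(\Delta_J\phi_J)^2\le\mathbb E\phi_J^2$, and the random variables $\Delta_J\phi_J$ are orthogonal for different $J$. Applying this at each $x$ gives
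$$\mathbb E\|g-p\|_2^2\le\sum_{|J|>k}\mathbb E\|\Delta_J[T_JG_J]\|_2^2+\sum_{|J|\le k}\mathbb E\|T_JR_J^{>d}\|_2^2. \tag{3}$$

**Pieces with many terms.** The variance of $T_j(x)$ is $\pi_j(1-\pi_j)$. After inserting the factor $2^{|J|-k}\geq 1$, the first sum in (3) is at most
$$2^{-k}\,\mathbb E_x\prod_j\big((1-\pi_j)^2+2\pi_j(1-\pi_j)\big)=2^{-k}\,\mathbb E_x\prod_j(1-\pi_j^2)\le2^{-k}.$$

**Pieces with few terms.** The function $R_J$ does not depend on the variables of $T_J$. By (1),
$$\|T_JR_J^{>d}\|_2^2\le\binom d\ell^{-1}\sum_{|A|=\ell,\ A\cap T_J=\emptyset}\|T_JD_AG_J\|_2^2.$$
Note that $G_J$ is not random. Averaging over the terms indexed by $J$ therefore bounds the second sum in (3) by
$$\binom d\ell^{-1}\sum_{|A|=\ell}\mathbb E_x\sum_{|J|\le k}\Big(\prod_{j\in J}a_j\Big)D_AG_J(x)^2. \tag{4}$$

Fix $A$ and $x$. Then $D_AG_J(x)$ is the expected top coefficient of the CNF $\prod_{j\notin J}(1-T_j)$, restricted to $A$ at $x$. This coefficient has magnitude at most 1. It vanishes if one of these terms is live and disjoint from $A$, because the restricted CNF is then zero. It also vanishes if some variable of $A$ lies in none of the live terms. By independence and a union bound,
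$$|D_AG_J(x)|\le\prod_{j\notin J}(1-a_j)
\qquad\text{and}\qquad
|D_AG_J(x)|\le\sum_{I\cap J=\emptyset}\gamma_I\prod_{j\notin I\cup J}(1-a_j). \tag{5}$$

Square the second bound, insert the factor $2^{k-|J|}\ge1$, and sum over $J$. The innermost sum in (4) is at most
$$2^k\sum_{I,I'}\gamma_I\gamma_{I'}\prod_{j\notin I\cup I'}\Big(\frac{a_j}2+(1-a_j)^2\Big)\le2^ke^\ell e^{-\Lambda/2}c^2.$$
Here we used $a/2+(1-a)^2\le e^{-a/2}$ for $a\in[0,1]$, and the fact that a minimal cover has at most $\ell$ terms.

The same calculation with the first bound in (5) gives $2^ke^{-\Lambda/2}$. Taking the smaller of the two estimates proves the lemma. ∎

The next lemma turns this expectation bound into a high-probability bound.

**Lemma 7.** *If every term has width exactly $w$, then $\mathrm{Var}(\mathrm{err}_L(f))\le10\cdot2^{-w}$ for every $L$.*

*Proof.* Let $Z=\mathrm{err}_L(f)$, let $p$ attain the minimum, and put $q=f-p$. Then $Z=\|q\|_2^2\le1$.

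Let $u_j$ be the indicator of the inputs on which $T_j$ is the only satisfied term. The function $f-u_j$ does not depend on $T_j$. Put $Z_j=\mathrm{err}_L(f-u_j)$.

Using $p$ as an approximator gives $Z_j\le Z-2\langle q,u_j\rangle+\|u_j\|_2^2$. In the other direction, $p$ is the projection of $f$ onto a convex set, so every $p'$ in that set satisfies $\langle q,p-p'\rangle\ge0$. Thus
$$\|f-u_j-p'\|_2^2\ge Z+2\langle q,p-p'-u_j\rangle\ge Z-2\langle q,u_j\rangle.$$
Since $\|u_j\|_2^2\le2^{-w}$, it follows that
$$(Z-Z_j)^2\le8\langle q,u_j\rangle^2+2\|u_j\|_2^4\le2^{-w}\big(8\|qu_j\|_2^2+2\|u_j\|_2^2\big).$$
The $u_j$ have disjoint supports, so these bounds sum to at most $10\cdot 2^{-w}$. The Efron–Stein inequality finishes the proof. ∎

## 4 How much of the spectrum survives hashing?

Now let $f$ be a fixed DNF. For a uniformly random map $h:[n]\to[m]$ and a uniformly random $x\in\{-1,1\}^n$, define
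$$f_{h,x}(z)=f\big(x_1z_{h(1)},\dots,x_nz_{h(n)}\big),\qquad z\in\{-1,1\}^m.$$
This is a DNF whose size and width are at most those of $f$. We show that concentration of $f_{h,x}$ can be pulled back to $f$.

**Lemma 8.** *Let $f$ have width at most $w$, and let $\epsilon\le1/2$, $d=\lceil Cw\log(1/\epsilon)\rceil$ and $m\ge4d$. If $\mathbb E_{h,x}\,\mathrm{tail}_M(f_{h,x})\le\epsilon$ for some $M\ge1$, then $\mathrm{err}_L(f)\le11\epsilon$ for some $L$ with*
$$\log L=O\Big((d+\log M)\Big(1+\frac{\log w}{\log(m/2d)}\Big)\Big).$$

*Proof.* Let $g=f^{\le d}$ and $\mu(S)=\hat g(S)^2$. The measure $\mu$ has total mass at most 1. Write $h(S)$ for the set of elements of $[m]$ that have an odd number of preimages in $S$. Then
$$\widehat{g_{h,x}}(R)=\sum_{S:\,h(S)=R}\hat g(S)x^S,
\qquad
\nu_h(R):=\mathbb E_x\,\widehat{g_{h,x}}(R)^2=\sum_{S:\,h(S)=R}\mu(S).$$
Put $\tau=\epsilon^2/(9^dM)$, and call $R$ *light* for $h$ if $\nu_h(R)\le\tau$.

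**Light sets carry little weight.** Let $\mathcal F_{h,x}$ index the $M$ largest coefficients of $f_{h,x}$. By Fact 5, $\mathbb E\|f_{h,x}-g_{h,x}\|_2^2=\|f-g\|_2^2\le\epsilon$. So the expected weight of $g_{h,x}$ outside $\mathcal F_{h,x}$ is at most $4\epsilon$.

For fixed $h$, each $\widehat{g_{h,x}}(R)$ is a polynomial of degree at most $d$ in $x$. Cauchy–Schwarz and Bonami's lemma give
$$\mathbb E_x\sum_{\text{light }R\in\mathcal F_{h,x}}\widehat{g_{h,x}}(R)^2
\le\Big(M\sum_{\text{light }R}9^d\nu_h(R)^2\Big)^{1/2}\le\sqrt{9^dM\tau}=\epsilon.$$
Adding the two estimates, we obtain
$$\sum_S\mu(S)\Pr_h[h(S)\text{ is light}]\le5\epsilon. \tag{6}$$

**Isolated sets are often light.** Let
$$r=\Big\lceil\frac{2\log(4/\tau)}{\log(m/2d)}\Big\rceil.$$
Call a set $S$ with $|S|\le d$ *isolated* if the Hamming ball of radius $r$ around it has $\mu$-mass at most $\tau/4$.

Suppose $|S|,|S'|\le d$ and $\ell=|S\triangle S'|>r$. If $h(S)=h(S')$, then $S\triangle S'$ can be split into pairs on each of which $h$ is constant. There are at most $\ell^{\ell/2}$ pairings, so this event has probability at most
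$$(\ell/m)^{\ell/2}\le(2d/m)^{r/2}\le\tau/4.$$
For isolated $S$ we therefore have $\mathbb E_h\,\nu_h(h(S))\le\tau/2$. By Markov's inequality, $h(S)$ is light with probability at least $1/2$. By (6), the isolated sets have total mass at most $10\epsilon$.

**The remaining sets lie in a few balls.** Among the non-isolated sets of size at most $d$, choose a maximal family of *centers* at pairwise distance more than $2r$. Their balls of radius $r$ are disjoint, so there are at most $4/\tau$ centers.

Let $\mathcal S$ consist of all $S$ such that $|S\setminus S_0|\le2r$ for some center $S_0$. By maximality, $\mathcal S$ contains every non-isolated set of size at most $d$. Hence $f$ has weight at most $11\epsilon$ outside $\mathcal S$.

It remains to bound the 1-norm on $\mathcal S$. Fix a center $S_0$ and a subset $U\subseteq S_0$. Let $f_y$ be the DNF obtained by assigning $y$ to the variables of $S_0$. For $V$ disjoint from $S_0$, we have $\hat f(U\cup V)=\mathbb E_y[y^U\widehat{f_y}(V)]$. By Fact 5,
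$$\sum_{V\cap S_0=\emptyset,\ |V|\le2r}|\hat f(U\cup V)|\le(12w)^{2r}.$$
Summing over $U$ and over the centers gives
$$\sum_{S\in\mathcal S}|\hat f(S)|\le L:=\frac4\tau\,2^d(12w)^{2r}.$$
Since $\log(4/\tau)=O(d+\log M)$, this is the claimed bound. ∎

## 5 Proof of our main theorems

### 5.1 Random DNFs at every density

**Lemma 9.** *In the model of Theorem 1, for every integer $t\ge1$ there is $L=(s2^w)^{O(t)}$ such that $\mathbb E\,\mathrm{err}_L(f)\le3\cdot2^{-t}$.*

*Proof.* If $n<16tw$, then $\|\hat f\|_1\le2^{n/2}\le2^{8tw}$, and we are done. So assume $n\ge16tw$, and put $\rho=8w/n\le1/(2t)$. We will apply Lemma 6 with $k=\ell=t$.

Let $\omega_i\in\{\beta,1-\beta\}$ be the probability that $x$ satisfies a random literal on variable $i$. Over the choice of $x$, the $\omega_i$ are independent and have mean $1/2$. Call $x$ *typical* if $\sum_i\omega_i\ge n/4$. By Hoeffding's inequality and the bound $e^{-y}\le 1/y$,
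$$\Pr[x\text{ is not typical}]\le e^{-n/8}\le(16t/n)^{2t}. \tag{7}$$

**One term.** Fix a typical $x$ and a set $A$ of size $t$. Let $\sigma_j$ be the $j$th elementary symmetric polynomial in $(\omega_i)_{i\notin A}$, with $\sigma_j=0$ for $j<0$. For a random term $T$ and any $B\subseteq A$,
$$\Pr[T\text{ is live and }T\cap A=B]=\sigma_{w-|B|}\Big/\binom nw.$$
For $1\le j\le w$ we have
$$j\sigma_j\ge(n/4-t-w)\sigma_{j-1}\ge(n/8)\sigma_{j-1},$$
and so $\sigma_{j-1}\le\rho\sigma_j$. Put $a=\sigma_w/\binom nw$, so that $\Lambda=sa$. Summing over the possible values of $T\cap A$,
$$\Pr[T\text{ is live and }T\supseteq B]\le a\rho^{|B|}(1+\rho)^t\le2a\rho^{|B|}. \tag{8}$$

**Covers.** Given a minimal cover, assign each variable of $A$ to a term of the cover that contains it. By minimality, this partitions $A$ into nonempty blocks, one for each term of the cover. By (8) and independence,
$$c(A,x)\le\rho^t\sum_{\text{partitions }\mathcal P\text{ of }A}(2\Lambda)^{|\mathcal P|}\le\rho^t(2\Lambda+t)^t.$$
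For the last step, build the partition one element at a time. Each element either opens a new block or joins one of at most $t$ existing blocks.

With $y=2\Lambda+t$, we have $e^{-\Lambda/2}y^{2t}=e^{t/4}e^{-y/4}y^{2t}\le e^{t/4}(8t/e)^{2t}\le(4t)^{2t}$. Hence $e^{-\Lambda/2}c^2\le(32tw/n)^{2t}$ for typical $x$. Together with (7), this gives
$$\Omega_t\le2\Big(\frac{en}t\Big)^t\Big(\frac{32tw}n\Big)^{2t}=2\Big(\frac{1024\,e\,tw^2}n\Big)^t.$$

**The degree.** Take $d=\max\{t,\lceil2^{15}t^2w^2/n\rceil\}$. Since $\binom dt\ge(d/t)^t$, Lemma 6 gives
$$\mathbb E\,\mathrm{err}_L(f)\le2^{-t}+2\Big(\frac{2048\,e^2t^2w^2}{nd}\Big)^t\le3\cdot2^{-t}$$
for $L=1+(2s+1)^tB_d$.

If $d=t$, then $B_d\le(12w)^t$. Otherwise $d\le2^{16}t^2w^2/n$, and $B_d\le e^{\sqrt{nd}}\le e^{256tw}$. In both cases $L=(s2^w)^{O(t)}$. ∎

*Proof of Theorem 1.* For each $i\ge1$, let $L_i$ be given by Lemma 9 with $t=2i+3$. Then $\mathbb E\,\mathrm{err}_{L_i}(f)\le4^{-i}/2$. Markov's inequality, and Chebyshev's inequality with Lemma 7, give
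$$\Pr[\mathrm{err}_{L_i}(f)>2^{-i}]\le\min\{2^{-i},\ 40\cdot4^i2^{-w}\}.$$
These probabilities sum to $O(2^{-w/3})$. If none of the events occurs, then for any $\epsilon$ we may apply Fact 4 with $i=\lceil\log(4/\epsilon)\rceil$. ∎

### 5.2 Terms drawn from spread distributions

We prove a more general statement, which involves only the intersections of pairs of independent terms. Exponential moments of such intersections also drive the second-moment proof of the spread lemma [MNSZ22].

**Theorem 10.** *Let $T_1,\dots,T_s$ be independent random terms of width exactly $w\ge2$, and let $T'_1,\dots,T'_s$ be an independent copy of this sequence. Suppose that $\theta\ge0$ satisfies*
$$\sum_{j,j'}\mathbb E\,4^{|T_j\cap T'_{j'}|-w}\le2^\theta.$$
*Then for each $\epsilon\in(0,1/2]$, with probability $1-O(2^{-w}/\epsilon^2)$, the DNF $f=T_1\vee\dots\vee T_s$ is $\epsilon$-concentrated on $(2s)^{O(\log(1/\epsilon))}\,w^{O((1+\theta)/\epsilon^2)}$ coefficients.*

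*Proof.* We bound $\Omega_1$. Let $\lambda(x)$ be the expected number of terms satisfied by $x$. Let $\lambda_i(x)$ be the expected number of these that contain variable $i$.

For $A=\{i\}$, the quantity $\Lambda=\lambda-\lambda_i$ does not depend on $x_i$. Also $c=\lambda_i(x)+\lambda_i(x^{\oplus i})$, where $x^{\oplus i}$ is $x$ with its $i$th bit flipped. Therefore
$$\Omega_1\le4\sum_i\mathbb E_x\big[e^{-\Lambda/2}\min\{1,\lambda_i\}^2\big]\le64\,\mathbb E_x\sum_i\frac{\lambda_i^2}{(1+\lambda)^2}. \tag{9}$$
The second step uses $e^{-\Lambda/2}\le4/(1+\Lambda)^2$, then $\min\{1,y\}\le2y/(1+y)$, and finally $(1+\Lambda)(1+\lambda_i)\ge1+\lambda$.

Given $x$, sample a set $V$ as follows. With probability $1/(1+\lambda(x))$, let it be empty. Otherwise it is the variable set of a term, where $T$ is chosen with overall probability
$$\frac{T(x)\sum_j\Pr[T_j=T]}{1+\lambda(x)}.$$
Let $V'$ be a second such sample, independent given $x$. The right-hand side of (9) is then $64\,\mathbb E|V\cap V'|$.

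Two terms $T,T'$ are simultaneously satisfied with probability at most $2^{|T\cap T'|-2w}$. Dropping the denominators, we get
$$\mathbb E\,2^{|V\cap V'|}\le1+\sum_{j,j'}\mathbb E\,4^{|T_j\cap T'_{j'}|-w}\le2^{1+\theta}.$$
Jensen's inequality now gives $\Omega_1\le64(1+\theta)$.

Apply Lemma 6 with $\ell=1$, $k=\lceil\log(16/\epsilon)\rceil$ and a sufficiently large $d=O((1+\theta)/\epsilon^2)$. This gives $\mathbb E\,\mathrm{err}_L(f)\le\epsilon/8$ with $L\le1+(2s+1)^k(12w)^d$. By Lemma 7, $\mathrm{err}_L(f)\le\epsilon/4$ except with probability $640\cdot2^{-w}/\epsilon^2$. Fact 4 completes the proof. ∎

*Proof of Theorem 2.* If $T$ is a fixed term of width $w$ and $T'$ is $\kappa$-spread, then
$$\mathbb E\,4^{|T\cap T'|}=\sum_{B\subseteq T}3^{|B|}\Pr[B\subseteq T']\le(1+3/\kappa)^w\le2^{5w/\kappa}.$$
So Theorem 10 applies with $\theta=2b+5w/\kappa$. ∎

### 5.3 From the worst case to the dense case

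*Proof of Theorem 3.* Statement 1 immediately implies the other two.

For the converses, take a DNF with $s_0\ge2$ terms and a sufficiently small $\epsilon>0$. It suffices to prove $O(\epsilon)$-concentration on $s_0^{O_\epsilon(1)}$ coefficients. Choose an integer $w\ge\log(s_0/\epsilon)$ that is sufficiently large in terms of $\epsilon$ and $\delta$, with $w=O_{\epsilon,\delta}(\log s_0)$.

Delete all terms wider than $w$. This changes the function on at most an $\epsilon$ fraction of inputs. So it is enough to treat the resulting DNF $f$, which has at most $2^w$ terms. We may assume that $f\not\equiv0$.

**Statement 2 implies statement 1.** Let $m=\lceil w^{1+\delta}\rceil$. By assumption, every $f_{h,x}$ is $\epsilon$-concentrated on $M=2^{O_\epsilon(w)}$ coefficients. Since $w$ is large, $m/2d\ge w^{\delta/2}\ge2$. Lemma 8 gives $\mathrm{err}_L(f)\le11\epsilon$ with $\log L=O_{\epsilon,\delta}(w)$, and Fact 4 applies.

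**Statement 3 implies statement 1.** Add dummy variables if necessary, split short terms into subcubes, and repeat terms. In this way we may write $f$ with exactly $4^w$ terms, each of width exactly $w$.

Let $v=\lceil2w/\delta\rceil$ and $W=v+w$. Define
$$F=\bigvee_{j=1}^{2^v}\big(Y_j\wedge f(x^{(j)})\big),$$
where the $x^{(j)}$ are disjoint copies of the variables and each $Y_j$ is the AND of $v$ fresh variables. (Shmalo [Shm26] uses a related rare-activation device for Fourier entropy.) The DNF $F$ has $s=2^{W+w}$ terms, each of width $W$.

Hash $F$ to $m=W^2$ variables. This replaces each variable by an independent uniform literal. Different copies share no variables, so they become independent groups of $4^w\le s^\delta$ terms. Thus the hashed DNF is drawn from a $\delta$-grouped model.

By assumption, its expected $\mathrm{tail}_M$ is at most $2\epsilon$ for some $M=2^{O_\epsilon(W)}$. By Lemma 8 and Fact 4, $F$ is $88\epsilon$-concentrated on a family $\mathcal F$ of $2^{O_\epsilon(W)}$ sets.

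We now return to $f$, using the identity $1-F=\prod_j(1-Y_jf(x^{(j)}))$. Take a nonempty set $S$, its copy $S^{(j)}$ and any $R\subseteq Y_j$. Then
$$|\hat F(S^{(j)}\cup R)|=2^{-v}|\hat f(S)|\,(1-2^{-v}\mathbb Ef)^{2^v-1}\ge2^{-v}|\hat f(S)|/e.$$
There are $4^v$ pairs $(j,R)$, so the sets associated with $S$ have total weight at least $\hat f(S)^2/e^2$ in $F$. Different sets $S$ have disjoint collections of associated sets.

Keep the empty set, and every $S$ that has an associated set in $\mathcal F$. This keeps at most $|\mathcal F|+1=2^{O_{\epsilon,\delta}(w)}$ coefficients of $f$, and discards weight at most $88e^2\epsilon$. ∎

Lemma 8 also transfers partial progress. For $K\ge2$, keeping all low-degree coefficients of a width-$w$ DNF on $Kw$ variables gives concentration on $K^{O_\epsilon(w)}$ of them. Any asymptotic saving in this exponent would improve Mansour's theorem.

**Corollary 11.** *Let $K=K(w)\le w$ be an integer tending to infinity, however slowly. Suppose that for each fixed $\epsilon$, all width-$w$ DNFs on $Kw$ variables are $\epsilon$-concentrated on $K^{o(w)}$ coefficients. Then for each fixed $\epsilon$, all size-$s$ DNFs are $\epsilon$-concentrated on $s^{o(\log\log s)}$ coefficients.*

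*Proof.* Truncate to width $w=\lceil\log(s/\epsilon)\rceil$ and apply Lemma 8 with $m=Kw$. This gives
$$\log L=O_\epsilon\big((w+o(w\log K))\log w/\log K\big)=o(w\log w).$$
Now apply Fact 4 and rescale $\epsilon$. ∎

## 6 Conclusion

### 6.1 Open problems

By Theorem 3, proving Mansour's conjecture amounts to extending the average-case result from independent terms to groups of $s^\delta$ correlated terms. A first step would be to handle arbitrary correlations within groups of size $s^{1/\log\log s}$.

Theorem 2 has two limitations that Theorem 1 does not have. Its exponent is polynomial in $1/\epsilon$ rather than logarithmic, and its bound deteriorates when $s$ is much larger than $2^w$. We do not know whether either limitation can be removed for general spread distributions.

### 6.2 What remains of the structured case?

Lecomte and Tan classified the dense random DNF as structured, because its sets of variables have many minimal covers. Lemma 6 shows that, for independent terms, having many covers is harmless in itself. What matters is the second moment of the cover probabilities after averaging over the formula. Proving the conjecture along these lines would require a substitute for this averaging that works for a single fixed formula.
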